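\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\NE}{\mathbb{NE}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\allowdisplaybreaks

\begin{document}
\title{Convergence of Optimal Strategy Revision in Contractive Games:\\
Sharp Rates for Strongly Contractive and Symmetric Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the long-horizon behavior of the optimal strategy revision protocol that Barreiro-Gomez and Park derived for Population Games (PG) from finite-state Mean Field Games (MFG). They showed that, in a strongly contractive game with an interior Nash equilibrium, the population state at the midpoint of the horizon tends to that equilibrium. Assuming Lipschitz payoffs and positive Lipschitz revision weights, we prove that the state approaches the set of Nash equilibria in every contractive game, uniformly in the horizon and up to the terminal time. For strongly contractive games and symmetric zero-sum games, we establish a dichotomy: the worst-case error decays exponentially if every best reply to an equilibrium is used in some equilibrium, and it has exact order $t^{-2}$ otherwise. For contractive games satisfying a nondegeneracy condition, we give necessary and sufficient conditions for each polynomial rate. Examples illustrate the results. In Rock-Paper-Scissors, the protocol converges exponentially, whereas the Smith protocol is no faster than $1/t$.
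\end{abstract}

\section{Introduction}
Population games (PG) describe how many small agents distribute themselves over finitely many strategies \cite{Sandholm}. In the classical evolutionary dynamics, agents react to current payoffs, and many such dynamics approach the Nash equilibria of every contractive game \cite{HS}. Mean field games (MFG) instead describe agents who plan over a time horizon \cite{LL,GMS}.

Barreiro-Gomez and Park \cite{BP} joined these viewpoints. They showed that, under a quadratic penalty on revision rates, the optimal protocol compares value functions pairwise. Their convergence theorem \cite[Theorem~2]{BP} states that $x(T/2)$ tends to the Nash equilibrium as the horizon $T$ grows, provided that the game is strongly contractive and the equilibrium is interior. These hypotheses exclude zero-sum games and any game in which some strategy is abandoned at equilibrium. Other links between MFG and evolutionary dynamics are developed in \cite{Y1,Y2}.

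There is an extensive literature on MFG over long horizons. The finite-state result of \cite{GMS}, on which \cite{BP} builds, also requires strong monotonicity. Exponential estimates are known for diffusive models, including some that are not monotone \cite{CLLP,CP,CCDE}, and the finite-state ergodic theory of \cite{CZ} keeps the transition rates away from zero. Such mixing is absent here, since agents who hold the most valuable strategy do not move. For deterministic MFG, long-time limits are obtained in \cite{Card} under strengthened monotonicity, and in \cite{BK} when the minimizers of the cost do not depend on the population. A Hilbert-space analogue of our system is the equation $\ddot x\in Ax$ with $A$ monotone \cite{PR,Pischke}, whose theory relies on a fixed metric and does not apply to pairwise revision.

Two questions therefore remain: does the optimal protocol converge in all contractive games, and how fast? For Lipschitz payoffs and weights that are Lipschitz and positive on the closed simplex, our contributions are the following.
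$i)$ In every game, a weighted average of the regret over any time window of length $\ell$ is $O(\ell^{-2})$. In every contractive game, the state itself approaches the equilibrium set, uniformly in the horizon.
$ii)$ In a contractive game, the state settles at a single equilibrium at a uniform polynomial rate if and only if the equilibria obey a H\"older bound under payoff perturbations. For nondegenerate games, we determine exactly which exponents are attained.
$iii)$ For strongly contractive games, congestion games with strongly increasing costs, and symmetric zero-sum games, the worst-case rate is either exponential or exactly $t^{-2}$, and a condition on best replies decides which. In the setting of \cite[Theorem~2]{BP}, we obtain an exponential bound on the whole horizon.

Several of our tools have known origins. The basic identity is a form of the Lasry--Lions computation \cite{LL,GMS,BP}, and applying that computation to time derivatives is a known source of regularity \cite{GM}. Proximal points and H\"older subregularity come from optimization \cite{LM}, as does the use of Hoffman's bound for composite maps \cite{LT}. Strict complementarity plays a comparable role in the speed of interior-point methods \cite{MW}.

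In what follows, $\S$\ref{sec:pre} fixes the model and the problem, $\S$\ref{sec:main} contains the results, $\S$\ref{sec:ex} gives examples, and $\S$\ref{sec:con} concludes. The theorems are proved in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Population Games}
Let $\mathbb S=\{1,\dots,n\}$, $n\ge2$, be the strategy set, and let $\Delta$ be the probability simplex, with vertices $\mathbf e_i$. A game is a continuous map $F:\Delta\to\mathbb R^n$. The \emph{shortfall} of strategy $i$ and the \emph{Nash gap} are
\[
s_i(x)=\max_jF_j(x)-F_i(x),\qquad \Gamma(x)=x^\top s(x)=\max_{y\in\Delta}(y-x)^\top F(x).
\]
The Nash equilibria form the nonempty compact set $\NE(F)=\{\Gamma=0\}$, and $d(x)$ is the Euclidean distance to it. Let $\mathbb S^*$ be the set of strategies used in at least one equilibrium, and put $m(x)=\sum_{i\notin\mathbb S^*}x_i$. Note that $m(x)\le\sqrt n\,d(x)$.

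\begin{definition}
A game $F$ is \emph{contractive} if $(F(x)-F(y))^\top(x-y)\le0$ on $\Delta$, and \emph{strongly contractive} if the left-hand side is at most $-\epsilon\|x-y\|^2$ for some $\epsilon>0$. It is (symmetric) \emph{zero-sum} if $F(x)=Ax$ with $A^\top=-A$. It is \emph{composite} if
\[
F(x)=F^0+M^\top\Phi(Mx)
\]
for a vector $F^0$, a matrix $M$, and a Lipschitz map $\Phi$ satisfying $(\Phi(w)-\Phi(w'))^\top(w-w')\le-\epsilon\|w-w'\|^2$ on $M\Delta$ for some $\epsilon>0$. \hfill$\square$
\end{definition}

Zero-sum and composite games are contractive. Lipschitz strongly contractive games are composite, with $M$ the identity. So are congestion games whose link costs are Lipschitz with slopes bounded away from zero, with $M$ the link-route incidence matrix. In a contractive game,
\begin{equation}\label{eq:minty}
(x^*-y)^\top F(y)\ge(x^*-y)^\top F(x^*)=y^\top s(x^*)\ge0,\qquad x^*\in\NE(F),\ y\in\Delta.
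\end{equation}

\begin{definition}
A game is \emph{nondegenerate} if each $i\notin\mathbb S^*$ has $s_i(x^*)>0$ for some $x^*\in\NE(F)$. It is \emph{strongly nondegenerate} if each $i\notin\mathbb S^*$ has $s_i(x^*)>0$ for all $x^*\in\NE(F)$. \hfill$\square$
\end{definition}

Thus strong nondegeneracy means that every best reply to an equilibrium is used in some equilibrium. It holds whenever an interior equilibrium exists.

\begin{definition}
Let $\alpha\in(0,1]$. A game is \emph{$\alpha$-subregular} if there is a constant $C$ such that $d(y)\le C\|b\|^\alpha$ for all $b\in\mathbb R^n$ and all $y\in\NE(F+b)$. \hfill$\square$
\end{definition}

Equilibria of the perturbed game satisfy
\begin{equation}\label{eq:pert}
(z-y)^\top F(y)\le (y-z)^\top b\le\|b\|\,\|z-y\|,\qquad y\in\NE(F+b),\ z\in\Delta.
\end{equation}
We also use Hoffman's bound \cite{Hoffman}: for a fixed feasible finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest constraint violation.

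\subsection{Finite-State Mean Field Game and Problem Formulation}
In the model of \cite{BP}, an agent earns the running and terminal payoff $F_i(x)$ while holding strategy $i$, and pays $q_{ij}(x)\rho_{ij}^2/2$ per unit time to switch to $j\ne i$ at rate $\rho_{ij}$. By \cite[Theorem~1]{BP}, the optimal protocol is $\rho_{ij}=[v_j-v_i]_+/q_{ij}(x)$, where
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=\sum_{i}\sum_{j\ne i}x_i\rho_{ij}(\mathbf e_j-\mathbf e_i),\label{eq:fp}\\
\dot v&=-H-F(x),\qquad v(T)=F(x(T)),\qquad H_i=\frac12\sum_{j\ne i}\frac{[v_j-v_i]_+^2}{q_{ij}(x)}.\label{eq:hj}
\end{align}
\end{subequations}
A \emph{solution} with horizon $T$ is a $C^1$ pair $(x,v):[0,T]\to\Delta\times\mathbb R^n$ satisfying \eqref{eq:sys}. The following assumption is in force throughout, except that Corollary~\ref{cor:source} relaxes positivity.

\begin{assump}\label{as}
The game $F$ is Lipschitz. The weights $q_{ij}$, $i\ne j$, are Lipschitz and positive on $\Delta$, with maximum $\bar q$. \hfill$\square$
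\end{assump}

Solutions exist for every $T$ and $x(0)$, by the argument of \cite[Proposition~4]{GMS}. Indeed, $H_i\ge0$, with equality when $v_i$ is maximal. Hence, for any continuous path $x$, \eqref{eq:hj} has a unique solution, and $\|v\|_\infty\le(T+1)\max_\Delta\|F\|_\infty$. The resulting rates define, through \eqref{eq:fp}, a new path with a uniform Lipschitz constant. This map between paths is continuous, so Schauder's theorem applies. We do not need uniqueness.

\textbf{Main Problem:} Decide whether $d(x(t))\to0$ uniformly over all solutions, and find the decay rate of the worst-case error
\[
\cE(t)=\sup\ \min_{x^*\in\NE(F)}\ \max_{\tau\in[t,T]}\|x(\tau)-x^*\|,
\]
where the supremum is over all solutions with horizon $T\ge t$ and arbitrary initial state.

Below, $C$ and $c$ are positive constants that may change from line to line. They never depend on the horizon, the time, or the solution.

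\section{Convergence of Optimal Strategy Revision}\label{sec:main}

\subsection{Dissipation, Regret, and Convergence}
Along a solution, and for $y\in\Delta$, define
\[
u_i=\max_jv_j-v_i,\qquad K=x^\top H,\qquad W_y=(y-x)^\top v=(x-y)^\top u.
\]
Assumption~\ref{as} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
\frac{u_i^2}{2\bar q}\le H_i\le Cu_i^2,\qquad \dot x_i\ge-Cu_ix_i,\qquad \|\dot x\|\le Cx^\top u,\qquad x^\top u\le\sqrt{2\bar qK}.
\end{equation}

\begin{proposition}\label{prop:id}
In any game, every solution satisfies
\begin{align}
-\dot W_y&=K+y^\top H+(y-x)^\top F(x),& W_y(T)&=(y-x(T))^\top F(x(T)),\label{eq:id}\\
\dot u_i&\ge u_i^2/(2\bar q)-s_i(x)\quad\text{a.e.},& u_i(T)&=s_i(x(T)).\label{eq:ric}
\end{align}
Consequently,
\begin{equation}\label{eq:ubd}
u_i(t)\le s_i(x(T))+\int_t^Ts_i(x),\qquad \max_{[0,T]}u_i\le C\Big(\max_{[0,T]}s_i(x)\Big)^{1/2}\le C.
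\end{equation}
\hfill$\square$
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:fp}, $\dot x^\top v=2K$, and \eqref{eq:id} follows from \eqref{eq:hj}. At almost every time, the derivative of $\max_jv_j$ equals $\dot v_k=-F_k(x)$ for a maximizing index $k$. Thus $\dot u_i=H_i+F_i-F_k$, which gives \eqref{eq:ric} and the first bound in \eqref{eq:ubd}. Let $\bar s=\max_{[0,T]}s_i(x)$. If $u_i$ ever exceeds $\sqrt{2\bar q\bar s}$, it increases until time $T$, where it is at most $\bar s$. Hence $u_i\le\max\{\bar s,\sqrt{2\bar q\bar s}\}\le C\sqrt{\bar s}$.
\end{IEEEproof}

\begin{proposition}\label{prop:W}
Let $F$ be contractive and $x^*\in\NE(F)$. Then $W_{x^*}$ is nonincreasing, and
\begin{equation}\label{eq:W}
0\le\int_t^T\big(K+(x^*-x)^\top F(x)\big)\le W_{x^*}(t)\le\min\Big\{\sqrt{2\bar qK(t)},\,\frac{2\bar q}{t}\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:uB}
u_i\le Cx^\top u\le C\sqrt K\qquad\text{for all } i\in\mathbb S^*.
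\end{equation}
\hfill$\square$
\end{proposition}

\begin{IEEEproof}
Monotonicity and the lower bounds follow from \eqref{eq:minty} and \eqref{eq:id}. Since $W_{x^*}\le x^\top u\le\sqrt{2\bar qK}$, we have $\dot W_{x^*}\le-W_{x^*}^2/(2\bar q)$, and so $W_{x^*}(t)\le2\bar q/t$. Finally, $W_{x^*}\ge0$ implies $x_i^*u_i\le x^\top u$. Choosing for each $i\in\mathbb S^*$ an equilibrium that uses $i$ gives \eqref{eq:uB}.
\end{IEEEproof}

For a window $I=[t,t+\ell]\subseteq[0,T]$, write $\langle f\rangle=\int_I\phi f$, where $\phi(\tau)=\frac2\ell\sin^2\frac{\pi(\tau-t)}{\ell}$ is a probability density on $I$. Our first theorem is proved in Appendix~\ref{app:1}.

\begin{theorem}\label{thm:conv}
$i)$ In any game, every solution and every window of length $\ell$ satisfy
\[
\max_{y\in\Delta}\big\langle(y-x)^\top F(x)\big\rangle\le 4\pi^2\bar q/\ell^2 .
\]
$ii)$ If $F$ is contractive, then $\Gamma(x(t))\le Ct^{-2/5}$ for $0<t\le T$. In particular, $d(x(t))\to0$ as $t\to\infty$, uniformly over all solutions with horizon $T\ge t$. \hfill$\square$
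\end{theorem}

\subsection{Convergence Rates and Their Sharpness}
The next two theorems bound $\cE$ from above, and the third gives converses. Their proofs occupy Appendices~\ref{app:2}--\ref{app:4}.

\begin{theorem}\label{thm:rates}
Let $F$ be contractive and $\alpha$-subregular, and put $\beta=2\alpha/(1-\alpha)\in(0,\infty]$.

$i)$ $\cE(t)=O(t^{-\alpha})$.

$ii)$ If $F$ is nondegenerate, then $\cE(t)=O(t^{-\min\{\beta,2\}})$.

$iii)$ If $F$ is strongly nondegenerate, then $\cE(t)=O(t^{-\beta})$ when $\alpha<1$, and $\cE(t)=O(e^{-ct})$ when $\alpha=1$. \hfill$\square$
\end{theorem}

\begin{theorem}\label{thm:comp}
Every composite game is $1$-subregular and satisfies $\cE(t)=O(t^{-2})$. \hfill$\square$
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $F$ be contractive.

$i)$ If $\cE(t)=O(t^{-\gamma})$ for some $\gamma>0$, then $F$ is $\frac{\gamma}{\gamma+2}$-subregular.

$ii)$ If $F$ is not strongly nondegenerate, then $\limsup_{t\to\infty}t^2\cE(t)>0$. If, in addition, $F$ is nondegenerate or composite, then $\liminf_{t\to\infty}t^2\cE(t)>0$. \hfill$\square$
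\end{theorem}

Since $\alpha=\gamma/(\gamma+2)$ corresponds to $\beta=\gamma$, Theorems~\ref{thm:rates} and~\ref{thm:lower} combine into a characterization.

\begin{corollary}\label{cor:char}
Let $F$ be contractive and nondegenerate, and let $\gamma>0$. Then $\cE(t)=O(t^{-\gamma})$ if and only if $F$ is $\frac{\gamma}{\gamma+2}$-subregular and either $\gamma\le2$ or $F$ is strongly nondegenerate. \hfill$\square$
\end{corollary}

\begin{corollary}\label{cor:dich}
Let $F$ be composite (for instance, strongly contractive) or zero-sum. If $F$ is strongly nondegenerate, then $\cE(t)=O(e^{-ct})$. Otherwise, $ct^{-2}\le\cE(t)\le Ct^{-2}$ for all large $t$. \hfill$\square$
\end{corollary}

\begin{IEEEproof}
The composite case follows from Theorems~\ref{thm:rates}--\ref{thm:lower}. In a zero-sum game, $\Gamma(x)=\max_i(Ax)_i$ and $\NE(F)=\{x\in\Delta:Ax\le0\}$. Hoffman's bound gives $d\le C\Gamma$, so $F$ is $1$-subregular by \eqref{eq:pert}. By Tucker's theorem on skew-symmetric matrices \cite{Tucker}, some $x\in\Delta$ has $Ax\le0$ and $x-Ax>0$ componentwise. Hence $F$ is nondegenerate, and Theorems~\ref{thm:rates} and~\ref{thm:lower} apply.
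\end{IEEEproof}

In \cite[Theorem~2]{BP}, the weights may vanish on the boundary of $\Delta$, in which case \cite{BP} derives \eqref{eq:sys} for interior trajectories. The next corollary covers that setting.

\begin{corollary}\label{cor:source}
Let $F$ be Lipschitz and strongly contractive, with an interior equilibrium $x^*$. Let the weights be Lipschitz on $\Delta$ and positive on $\mathrm{int}(\Delta)$. Then every solution that stays in $\mathrm{int}(\Delta)$ satisfies $\|x(t)-x^*\|\le Ce^{-ct}$ for all $t\in[0,T]$. \hfill$\square$
\end{corollary}

\begin{IEEEproof}
The proof of \eqref{eq:W} uses no lower bound on the weights, so $\int_t^T(K+\epsilon\|x-x^*\|^2)\le2\bar q/t$. Fix a closed ball of radius $\varrho$ about $x^*$ in $\mathrm{int}(\Delta)$, and let $\underline q>0$ bound the weights from below on it. The function $\zeta=\min\{\|x-x^*\|,\varrho\}^2$ satisfies $|\dot\zeta|\le C\|x-x^*\|\sqrt K$ a.e. Hence $\zeta(t)\le\int_{t-1}^t(\zeta+|\dot\zeta|)\le C/t$ for $t\ge2$. The state therefore lies in the ball after a time that does not depend on the solution. From then on, $(x,v)$ is a solution for the weights $\max\{q_{ij},\underline q\}$. Since $x^*$ is the only equilibrium, Corollary~\ref{cor:dich} gives the claim.
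\end{IEEEproof}

\begin{remark}\label{rem}
Theorem~\ref{thm:rates} covers two further classes of contractive games.

$i)$ If $F$ is affine, the graph of $b\mapsto\NE(F+b)$ is a finite union of polyhedra. Such maps are locally upper Lipschitz \cite{Robinson}, so $F$ is $1$-subregular. Thus $\cE(t)=O(1/t)$, and the decay is exponential if and only if $F$ is strongly nondegenerate.

$ii)$ If $F$ is real analytic near $\Delta$, then $d$ and $\Gamma$ are continuous subanalytic functions on $\Delta$ with the same zeros. The \L{}ojasiewicz inequality \cite[Theorem~6.4]{BM} gives $d\le C\Gamma^\alpha$ for some $\alpha\in(0,1]$. By \eqref{eq:pert}, $F$ is $\alpha$-subregular, so $\cE$ decays at least polynomially. \hfill$\square$
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

\paragraph*{Rock-Paper-Scissors game}
Let $F(x)=(x_3-x_2,\;x_1-x_3,\;x_2-x_1)^\top=Ax$. This game is zero-sum with an interior equilibrium, so $\cE(t)=O(e^{-ct})$. Under the Smith protocol $\rho_{ij}=[F_j-F_i]_+$, the deviation $z=x-\mathbf 1/3$ satisfies $\dot z=Az+O(\|z\|^2)$. Since $z^\top Az=0$, we get $\|z(t)\|\ge(\|z(0)\|^{-1}+Ct)^{-1}$ whenever $z(0)\neq0$. This accounts for the speed-up observed numerically in \cite{BP}.

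\paragraph*{Congestion game}
Let $F(x)=(0,\;\kappa-x_2)^\top$ with $|\kappa|<1$, which is strongly contractive. Convergence is exponential for $\kappa>0$, where the equilibrium is interior, and for $\kappa<0$, where it is strict. For $\kappa=0$, strategy~2 is an unused best reply, and $\cE(t)$ has exact order $t^{-2}$.

\paragraph*{Zero-sum game with a segment of equilibria}
For $F(x)=(x_3,\;0,\;-x_1)^\top$, the equilibria are the states with $x_3=0$. Strategy~3 is a best reply to $\mathbf e_2$, so $\cE(t)$ again has exact order $t^{-2}$.

\paragraph*{Flat payoffs}
Let $F(x)=(0,\;-(x_2-\frac12)|x_2-\frac12|^{p-1})^\top$ with $p>1$. The equilibrium is interior, and $F$ is $\alpha$-subregular exactly when $\alpha\le1/p$. By Corollary~\ref{cor:char}, the best exponent is $2/(p-1)$. Every positive exponent therefore occurs.

\section{Conclusions}\label{sec:con}
Under Assumption~\ref{as}, optimal strategy revision approaches the equilibrium set of every contractive game, uniformly in the horizon. For nondegenerate contractive games, the attainable polynomial rates are determined by two static properties: the sensitivity of the equilibria and the presence of unused best replies. For composite and zero-sum games, the worst-case rate is exponential or exactly $t^{-2}$.

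Some questions remain open. For games that are neither nondegenerate nor composite, we have not shown that the exponent in Theorem~\ref{thm:rates}$\,i)$ is sharp; for affine contractive games of this kind, we only place the best exponent in $[1,2]$. Nor do we claim that the exponent $2/5$ is optimal. Finally, the unbounded weights that produce replicator dynamics and migration constraints in \cite{BP} are not covered.

\appendix

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:1}
The density $\phi$ vanishes at the endpoints of $I$ and satisfies
\begin{equation}\label{eq:phi}
\phi\le\frac2\ell,\qquad|\dot\phi|\le\frac{2\pi}{\ell^2},\qquad\frac{\dot\phi^2}{\phi}\le\frac{8\pi^2}{\ell^3},\qquad\int_I\frac{\dot\phi^2}{\phi}=\frac{4\pi^2}{\ell^2}.
\end{equation}
Multiplying \eqref{eq:id} by $\phi$ and integrating by parts gives
\begin{equation}\label{eq:win}
\big\langle(y-x)^\top F(x)\big\rangle=\int_I\big(\dot\phi\,W_y-\phi\,(x+y)^\top H\big).
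\end{equation}
Since $H_i\ge u_i^2/(2\bar q)$, completing the square yields
\begin{equation}\label{eq:sq}
|\dot\phi|u_i-\phi H_i\le\bar q\,\dot\phi^2/(2\phi).
\end{equation}
As $|W_y|\le(x+y)^\top u$, the integrand in \eqref{eq:win} is at most $\bar q\dot\phi^2/\phi$. This proves $i)$.

For $ii)$, we may assume $t\ge1$. Take the window $[t-\ell,t]$ with $\ell=t^{1/5}/2\le t/2$. By \eqref{eq:W}, the integral of $K$ over it is at most $4\bar q/t$. By \eqref{eq:basic}, it follows that $\|x(\tau)-x(t)\|\le C\sqrt{\ell/t}$ on the window. Since $F$ is Lipschitz, part $i)$ gives $\Gamma(x(t))\le C(\sqrt{\ell/t}+\ell^{-2})\le Ct^{-2/5}$. The last assertion holds because $\Gamma$ is continuous on the compact set $\Delta$ and vanishes only on $\NE(F)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:2}
Let $\gamma$ equal $\alpha$, $\min\{\beta,2\}$, and $\beta$ in cases $i)$, $ii)$, and $iii)$, respectively. We read $\ell^{-\infty}$ as $0$. The function $\cW=\min_{x^*\in\NE(F)}W_{x^*}$ is nonnegative and nonincreasing. Fix a window $I=[t,t+\ell]$ with $\ell\ge\ell_0$, where the constant $\ell_0\ge1$ is chosen below, and put
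\[
h=\sqrt{\ell\,(\cW(t)-\cW(t+\ell))},\qquad\bar x=\langle x\rangle,\qquad\bar m=m(\bar x)=\langle m(x)\rangle.
\]

\emph{Step 1: Estimates on one window.}
Let $x^\dagger$ attain the minimum that defines $\cW(t)$. By \eqref{eq:minty} and \eqref{eq:id},
\begin{equation}\label{eq:diss}
\int_I\big(K+x^\top s(x^\dagger)\big)\le h^2/\ell.
\end{equation}
Hence $\langle K\rangle\le2h^2/\ell^2$, $\int_I\sqrt K\le h$, and $\|x-\bar x\|\le Ch$ on $I$. By \eqref{eq:uB} and the bound $\sum_{i\notin\mathbb S^*}x_iu_i\le C\sqrt{m(x)K}$, every $y\in\Delta$ satisfies
\begin{equation}\label{eq:split}
W_y=R_y-\sum_{i\notin\mathbb S^*}y_iu_i,\qquad|R_y|\le C\big(\|y-\bar x\|+h+\sqrt{m(x)}\big)\sqrt K\quad\text{on }I.
\end{equation}
Let $y$ be an equilibrium nearest to $\bar x$. Then $\cW(t+\ell)\le W_y(t+\ell)\le\langle W_y\rangle$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:A}
\cW(t+\ell)\le C\big(d(\bar x)+\sqrt{\bar m}+h\big)\,h/\ell.
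\end{equation}

Now let $y\in\Delta$ be arbitrary. Contractivity gives $(y-\bar x)^\top F(y)\le\langle(y-x)^\top F(x)\rangle$. By \eqref{eq:phi} and \eqref{eq:diss},
\[
\int_I|\dot\phi|\sqrt K\le\frac{Ch}{\ell^2},\qquad
\int_I|\dot\phi|\sqrt{m(x)K}\le\sqrt{\bar m}\Big(\int_I\frac{\dot\phi^2}{\phi}K\Big)^{1/2}\le\frac{C\sqrt{\bar m}\,h}{\ell^2}.
\]
Insert \eqref{eq:split} into \eqref{eq:win}, and apply \eqref{eq:sq} to the terms $y_iu_i$ with $i\notin\mathbb S^*$. The result is
\begin{equation}\label{eq:B}
\ell^2(y-\bar x)^\top F(y)\le C\Big(h\big(\|y-\bar x\|+h+\sqrt{\bar m}\big)+m(y)\Big).
\end{equation}

\emph{Step 2: Comparison with a proximal point.}
We claim that
\begin{equation}\label{eq:claim}
d(\bar x)+\sqrt{\bar m}\le C(h+\ell^{-\gamma}).
\end{equation}
For $\lambda>0$, let $y$ be an equilibrium of the game $z\mapsto F(z)-(z-\bar x)/(\lambda\ell^2)$, and put $\delta=\|y-\bar x\|$. Then $y\in\NE(F+b)$ with $b=(\bar x-y)/(\lambda\ell^2)$. Taking $z=\bar x$ in \eqref{eq:pert} gives $\delta^2\le\lambda\ell^2(y-\bar x)^\top F(y)$. By \eqref{eq:B} and subregularity,
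\begin{equation}\label{eq:prox}
\delta^2\le C\lambda\Big(h\big(\delta+h+\sqrt{\bar m}\big)+m(y)\Big),\qquad d(y)\le C\Big(\frac{\delta}{\lambda\ell^2}\Big)^\alpha,
\end{equation}
with $C$ independent of $\lambda$.

\emph{Case $i)$.} Put $D=d(\bar x)\le\sqrt2$, and suppose that $D>h^2$. Since $\bar m\le CD$ and $m(y)\le C(D+\delta)$, \eqref{eq:prox} gives $\delta^2\le C_1\lambda(D+\delta)$ for a constant $C_1$. The choice $\lambda=D/(6C_1)$ forces $\delta\le D/2$, and therefore $D/2\le d(y)\le C\ell^{-2\alpha}$. So $D\le h^2+C\ell^{-2\alpha}$ always holds. As $D+\sqrt{\bar m}\le C\sqrt D$, we obtain \eqref{eq:claim}.

In the other two cases we take $\lambda=1$. Young's inequality gives $(\delta/\ell^2)^\alpha\le\delta+\ell^{-\beta}$, so
\begin{equation}\label{eq:young}
d(\bar x)\le\delta+d(y)\le C(\delta+\ell^{-\beta}).
\end{equation}

\emph{Case $ii)$.} For every $x^*\in\NE(F)$, the relations \eqref{eq:minty}, \eqref{eq:win}, \eqref{eq:W}, and \eqref{eq:pert} give
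\[
\bar x^\top s(x^*)\le\int_I\dot\phi\,W_{x^*}\le Ch/\ell^2,\qquad y^\top s(x^*)\le\sqrt2\,\|b\|=\sqrt2\,\delta/\ell^2 .
\]
For each $i\notin\mathbb S^*$, apply these bounds to a fixed equilibrium with $s_i(x^*)>0$. We get $\bar m\le Ch/\ell^2$ and $m(y)\le C\delta/\ell^2$. Thus $\sqrt{\bar m}\le C(h+\ell^{-2})$, and \eqref{eq:prox} gives $\delta\le C(h+\ell^{-2})$. With \eqref{eq:young}, this proves \eqref{eq:claim}.

\emph{Case $iii)$.} By compactness, there is $\sigma>0$ with $s_i\ge\sigma$ on $\NE(F)$ for all $i\notin\mathbb S^*$. Then \eqref{eq:diss} gives $\sqrt{\bar m}\le Ch$. Since $\|b\|\le\sqrt2/\ell_0^2$, we can fix $\ell_0$ so large that $s_i(y)\ge\sigma-C\|b\|^\alpha>2\|b\|$ for all $i\notin\mathbb S^*$. These strategies are then not best replies to $y$ in the game $F+b$, so $m(y)=0$. Now \eqref{eq:prox} gives $\delta\le Ch$, and \eqref{eq:claim} follows from \eqref{eq:young}.

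\emph{Step 3: Iteration.}
By \eqref{eq:A} and \eqref{eq:claim}, $\cW(t+\ell)\le C(h^2+\ell^{-2\gamma})/\ell$. With $\theta=C/(1+C)<1$, the definition of $h$ turns this into
\begin{equation}\label{eq:rec}
\cW(t+\ell)\le\theta\,\cW(t)+\ell^{-2\gamma-1}.
\end{equation}
Suppose that $\gamma<\infty$. Put $p=2\gamma+1$, choose $\eta>0$ with $\theta(1+\eta)^p<1$, and let $t_k=(1+\eta)^k\ell_0/\eta$. As long as $t_{k+1}\le T$, \eqref{eq:rec} with $\ell=\eta t_k$ gives
\[
t_{k+1}^p\cW(t_{k+1})\le\theta(1+\eta)^p\,t_k^p\cW(t_k)+(1+1/\eta)^p .
\]
Since $\cW$ is nonincreasing and $\cW(t)\le2\bar q/t$, we conclude that
\begin{equation}\label{eq:Wrate}
\cW(t)\le Ct^{-2\gamma-1},\qquad1\le t\le T.
\end{equation}
For any function $g$, the Cauchy--Schwarz inequality on the intervals $[2^kt,2^{k+1}t]\cap[0,T]$ shows that
\begin{equation}\label{eq:dyad}
\int_\tau^Tg^2\le C\tau^{-2\gamma-1}\ \text{ for all }\tau\in[t,T]\quad\Longrightarrow\quad\int_t^T|g|\le C't^{-\gamma}.
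\end{equation}
By \eqref{eq:basic}, \eqref{eq:W}, and \eqref{eq:Wrate}, we obtain $\int_t^T\|\dot x\|\le Ct^{-\gamma}$. For $T\ge2\ell_0$, \eqref{eq:claim} on the window $[T/2,T]$ gives $d(x(T))\le d(\bar x)+Ch\le CT^{-\gamma}$. Using an equilibrium nearest to $x(T)$ in the definition of $\cE$ yields $\cE(t)=O(t^{-\gamma})$.

If $\gamma=\infty$, then \eqref{eq:rec} with $\ell=\ell_0$ gives $\cW(t)\le Ce^{-ct}$ for $t\ge1$. Summing over unit intervals gives $\int_t^T\|\dot x\|\le Ce^{-ct}$, and \eqref{eq:claim} on $[T-\ell_0,T]$ gives $d(x(T))\le Ce^{-cT}$ for $T\ge\ell_0+1$. Hence $\cE(t)=O(e^{-ct})$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:comp}}\label{app:3}
\emph{Step 1: Subregularity.}
For a composite game, \eqref{eq:minty} improves to
\begin{equation}\label{eq:strong}
(x^*-y)^\top F(y)\ge\epsilon\|M(y-x^*)\|^2+y^\top s(x^*),\qquad x^*\in\NE(F),\ y\in\Delta.
\end{equation}
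The left-hand side is nonpositive if $y\in\NE(F)$. So $Mx$, $F$, and $s$ are constant on $\NE(F)$. Fix $\hat x\in\NE(F)$, and put $s^*=s(\hat x)$, $\mathbb D=\{i:s_i^*>0\}$, and $r(x)=\|M(x-\hat x)\|$. Then
\[
\NE(F)=\{x\in\Delta:Mx=M\hat x,\ x^\top s^*=0\}.
\]
This set is convex, so we may take $\hat x$ with support $\mathbb S^*$. Hoffman's bound gives
\begin{equation}\label{eq:hof}
d(x)\le C\big(r(x)+x^\top s^*\big),\qquad x\in\Delta.
\end{equation}
Let $y\in\NE(F+b)$, and let $x^*\in\NE(F)$ be nearest to $y$. By \eqref{eq:hof}, \eqref{eq:strong}, and \eqref{eq:pert}, we have $c\,d(y)^2\le\epsilon r(y)^2+y^\top s^*\le\|b\|d(y)$. Hence $F$ is $1$-subregular. Write $r(t)=r(x(t))$. Theorem~\ref{thm:rates}$\,i)$, together with \eqref{eq:W}, \eqref{eq:Wrate}, and \eqref{eq:dyad} for $\gamma=1$, now gives
\begin{equation}\label{eq:first}
\int_t^T(K+r^2)\le Ct^{-3},\qquad r(t)+\int_t^Tr\le C/t,\qquad 1\le t\le T.
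\end{equation}

\emph{Step 2: Elimination of the strategies in $\mathbb D$.}
We have $|s_i(x)-s_i^*|\le Cr(x)$. By \eqref{eq:ubd} and \eqref{eq:first}, $u_j(t)\le C/t$ for all $j\notin\mathbb D$. From now on $t\ge t_1$, where $t_1$ is a sufficiently large constant. For $i\in\mathbb D$ and $j\in\mathbb S^*$, we then have $F_j(x)-F_i(x)\ge s_i^*/2$. Thus $\omega=v_j-v_i$ satisfies
\[
\dot\omega\le C(\omega+u_j)^2-s_i^*/2,\qquad\omega(T)\ge s_i^*/2.
\]
Choose $c_0>0$ small, and then $t_1$ so large that $u_k<c_0$ for all $k\notin\mathbb D$. Then $\omega(T)\ge c_0$, and $\dot\omega<0$ whenever $\omega=c_0$. Hence $u_i\ge\omega\ge c_0$ on $[t_1,T]$. It follows that no mass enters $\mathbb D$, while mass leaves it at rate at least $c_0/\bar q$. Therefore
\begin{equation}\label{eq:small}
\sum_{i\in\mathbb D}x_i\le Ce^{-ct},\qquad\|\dot x\|\le\frac Ct,\qquad
\sum_i|\dot x_i|u_i^2\le C\sum_ix_iu_i^3\le C\Big(\frac Kt+e^{-ct}\Big).
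\end{equation}
The last chain uses the boundedness of $u$ and the fact that $\rho_{ij}>0$ implies $u_j<u_i$.

\emph{Step 3: The differentiated identity.}
Put $a_{ij}=1/q_{ij}(x)$ and $w_{ij}=[v_j-v_i]_+$. These functions, as well as $\dot x$ and $\dot v$, are Lipschitz in time. Almost everywhere, $\dot w_{ij}$ equals $\dot v_j-\dot v_i$ if $w_{ij}>0$ and vanishes otherwise. Define
\[
Q=\dot x^\top\dot v=\sum_{i\ne j}a_{ij}x_iw_{ij}\dot w_{ij},\qquad P=\sum_{i\ne j}a_{ij}x_i\dot w_{ij}^2,
\]
so that $|Q|\le\sqrt{2KP}$. Differentiate \eqref{eq:sys}. The terms $a_{ij}\dot x_iw_{ij}\dot w_{ij}$ in $\ddot x^\top\dot v$ and $\dot x^\top\ddot v$ cancel, leaving
\[
\dot Q=P-\dot x^\top\frac{\mathrm d}{\mathrm dt}F(x)+\sum_{i\ne j}\dot a_{ij}\Big(x_iw_{ij}\dot w_{ij}-\frac12\dot x_iw_{ij}^2\Big)\quad\text{a.e.}
\]
Difference quotients show that $-\dot x^\top\frac{\mathrm d}{\mathrm dt}F(x)\ge\epsilon\|M\dot x\|^2$. By \eqref{eq:small}, $|\dot a_{ij}|\le C/t$, and the last sum has absolute value at most $(C/t)(\sqrt{KP}+K/t+e^{-ct})$. Hence
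\begin{equation}\label{eq:Q}
\dot Q\ge P/2+\epsilon\|M\dot x\|^2-C(K/t^2+e^{-ct}).
\end{equation}
At time $T$ we have $\dot v=-H-v$. Thus, by \eqref{eq:small} and for $t_1$ large,
\[
Q(T)=-\dot x^\top H-2K\le C(K/T+e^{-cT})-2K\le Ce^{-cT}.
\]
Let $2t_1\le t\le T$, and let $\chi$ rise linearly from $0$ to $1$ on $[t/2,t]$ and equal $1$ afterwards. Then
\[
\int_{t/2}^T\chi^2\dot Q=Q(T)-2\int_{t/2}^T\chi\dot\chi\,Q\le Ce^{-cT}+\int_{t/2}^T\big(\chi^2P/2+4\dot\chi^2K\big).
\]
With \eqref{eq:Q} and \eqref{eq:first}, this gives $\int_t^T\|M\dot x\|^2\le Ct^{-5}$. By \eqref{eq:dyad},
\begin{equation}\label{eq:Mx}
\int_t^T\|M\dot x\|\le Ct^{-2}.
\end{equation}
Let $t\ge4t_1$. By \eqref{eq:first}, $r\le Ct^{-2}$ at some point of $[t/2,t]$, so $r(t)\le Ct^{-2}$ by \eqref{eq:Mx}. From \eqref{eq:hof} and Step~2,
\begin{equation}\label{eq:f}
d(x(t))\le Ct^{-2},\qquad f:=\sum_{i\notin\mathbb S^*}x_iu_i\le Ct^{-3}.
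\end{equation}

\emph{Step 4: Motion along the equilibrium set.}
Put $g=\sum_{i\in\mathbb S^*}x_iu_i$, so that $\|\dot x\|\le C(f+g)$. We show that
\begin{equation}\label{eq:g}
g\le C(\|M\dot x\|+t^{-3}),\qquad 4t_1\le t\le T.
\end{equation}
Fix $t$. We may assume $g>f$, and then \eqref{eq:uB} gives $u_i\le Cg$ for $i\in\mathbb S^*$. The vector $\xi=\sum_{i\in\mathbb S^*}\sum_{j\ne i}x_i\rho_{ij}(\mathbf e_j-\mathbf e_i)$ satisfies
\[
\|\xi\|\le Cg,\qquad\|\dot x-\xi\|\le Cf,\qquad\xi^\top v=2\sum_{i\in\mathbb S^*}x_iH_i\ge g^2/\bar q .
\]
Its entries are nonnegative outside $\mathbb S^*$ and, by Step~2, zero on $\mathbb D$. So $y=\hat x+c_1\xi/g$ belongs to $\Delta$ for a small constant $c_1>0$. By \eqref{eq:hof}, some $x^*\in\NE(F)$ has $\|y-x^*\|\le C\|M\xi\|/g$. Every $j$ in the support of $y-x^*$ either lies in $\mathbb S^*$ or receives mass from $\mathbb S^*$, and so has $u_j\le Cg$. Therefore
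\[
(y-x^*)^\top v=(x^*-y)^\top u\le C\|M\xi\|.
\]
The vector $z=x^*-\hat x$ is supported in $\mathbb S^*$ and has $Mz=0$. Thus $z^\top F$ is constant on $\Delta$, equal to $z^\top F(\hat x)=0$. By \eqref{eq:hj}, \eqref{eq:uB}, and \eqref{eq:first},
\[
z^\top v(t)=\int_t^Tz^\top H\le C\int_t^TK\le Ct^{-3}.
\]
Adding the last two estimates gives $c_1g/\bar q\le(y-\hat x)^\top v\le C(\|M\xi\|+t^{-3})$, which implies \eqref{eq:g}. Finally, \eqref{eq:Mx}--\eqref{eq:g} yield $\int_t^T\|\dot x\|+d(x(T))\le Ct^{-2}$, so $\cE(t)=O(t^{-2})$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:4}
$i)$ Let $y\in\NE(F+b)$. It suffices to treat $0<\|b\|\le1$. Take a solution with $x(0)=y$ and horizon $T\ge1$, and put $\delta=\max_{[0,T]}\|x-y\|$. Contractivity and \eqref{eq:pert} give $(y-x)^\top F(x)\ge-\|b\|\delta$. Since $W_y(0)=0$, integrating \eqref{eq:id} yields $\int_0^TK\le(T+1)\|b\|\delta$. By \eqref{eq:basic}, $\delta^2\le CT\int_0^TK$, so $\delta\le CT^2\|b\|$. Hence
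\[
d(y)\le\cE(T)+CT^2\|b\|,
\]
and the choice $T=\|b\|^{-1/(\gamma+2)}$ proves the claim.

$ii)$ There are $k\notin\mathbb S^*$ and $x^\circ\in\NE(F)$ with $s_k(x^\circ)=0$. For small $\eta>0$, take a solution with $x(0)=(1-\eta)x^\circ+\eta\mathbf e_k$ and $T=2/\sqrt\eta$, and put $U=\max_{[0,T]}u_k$. Then
\begin{equation}\label{eq:seed}
W_{x^\circ}(0)\le\eta U,\qquad x_k(t)\ge\eta\,e^{-CUt}.
\end{equation}
All constants below are independent of $\eta$.

\emph{Case 1: $s_k(x')>0$ for some $x'\in\NE(F)$.} This is always the case if $F$ is nondegenerate. Put $\delta=\max_{[0,T]}\|x-x^\circ\|\ge\eta$. By \eqref{eq:ubd}, $U\le C\sqrt\delta$. So \eqref{eq:W} and \eqref{eq:seed} give
\[
\int_0^TK\le C\eta\sqrt\delta,\qquad x_k\ge c\eta\ \text{ on }[0,2/\sqrt\delta]\subseteq[0,T].
\]
For $t\le1/\sqrt\delta$, apply \eqref{eq:minty} and \eqref{eq:W} to $x'$:
\[
\sqrt{2\bar qK(t)}\ge s_k(x')\int_t^Tx_k\ge c\eta/\sqrt\delta .
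\]
Squaring and integrating, we find $c\eta^2\delta^{-3/2}\le C\eta\sqrt\delta$, that is, $\eta\le C\delta^2$. Let $\tau=c_2\eta^{-1/4}$. For $t\le\tau$,
\[
\|x(t)-x^\circ\|\le\sqrt2\,\eta+C\big(\tau\eta\sqrt\delta\big)^{1/2}\le C(\sqrt\eta+\sqrt{c_2})\,\delta\le\delta/2,
\]
provided that the constant $c_2$ and $\eta$ are small. The maximum $\delta$ is thus attained after time $\tau$, and $x([\tau,T])$ has diameter at least $\delta/2$. Hence $\cE(\tau)\ge\delta/4\ge c\sqrt\eta\ge c\tau^{-2}$. Every large $\tau$ arises in this way.

\emph{Case 2: $s_k=0$ on $\NE(F)$.} Suppose first that $F$ is composite, so that $s_k(x)\le Cr(x)$. By \eqref{eq:id}, \eqref{eq:strong}, and \eqref{eq:seed}, we have $r(T)^2+\int_0^Tr^2\le C\eta U$. By \eqref{eq:ric},
\[
\frac{\mathrm d}{\mathrm dt}u_k^3\ge3u_k^2\Big(\frac{u_k^2}{2\bar q}-Cr\Big)\ge-Cr^2,\qquad u_k(T)^3\le Cr(T)^2.
\]
Therefore $U^3\le C\eta U$, that is, $U\le C\sqrt\eta$. Now \eqref{eq:seed} gives $\cE(T)\ge x_k(T)\ge c\eta\ge cT^{-2}$ for all large $T$.

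For a general contractive game in Case~2, we have $s_k(x)\le Cd(x)$. Suppose that $\cE(t)=o(t^{-2})$. Given $\nu>0$, choose $t_\nu\ge1$ with $\cE(t)\le\nu t^{-2}$ for $t\ge t_\nu$. Take a solution with $x(0)=\mathbf e_k$ and $T\ge t_\nu$. By \eqref{eq:ubd}, $u_k\le C$ on $[0,T]$ and $u_k(t)\le C\nu/t$ on $[t_\nu,T]$, with $C$ independent of $\nu$. By \eqref{eq:basic},
\[
e^{-Ct_\nu}\,T^{-C\nu}\le x_k(T)\le\cE(T)\le\nu T^{-2}.
\]
If $C\nu<2$, this fails for large $T$. Hence $\limsup_{t\to\infty}t^2\cE(t)>0$. \hfill$\blacksquare$

\end{document}
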